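\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\REV}{\operatorname{REV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
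\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pos}[1]{[#1]_+}

\title{A First-Order Policy for Online Resource Allocation under a Necessary and Sufficient Condition for Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online resource allocation with finitely many request types and
actions, and ask which arrival processes allow the expected regret against the
hindsight optimum to stay bounded as the horizon $T$ grows. Li and Zhang (2026)
obtained bounded regret with one block gradient update per period. They use a
forecast that changes slowly, is accurate in norm, and gives the arriving type
a probability bounded away from zero. We give a first-order policy that needs
only one weaker condition on the forecast. It performs $o(T)$ block updates in
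expectation and $O(\log T)$ in any one period. One update per period suffices
unless rare types arrive in dense bursts, and in particular under the
assumptions of Li and Zhang. We then prove that the condition is necessary
whenever the total demand of each type has a known order of magnitude: if
online policies can attain bounded regret on all single-resource instances,
then our policy, supplied with sampled future demand, attains it on all
instances. For independent arrivals with arbitrary probabilities, this yields a
closed-form criterion for bounded regret, and one historical sample path
suffices whenever the criterion holds. The policy solves no linear program
exactly, and no nondegeneracy is assumed.
\end{abstract}

\section{Introduction}

A decision maker holds fixed stocks of several resources and serves $T$
requests one at a time. Each request has one of finitely many types, and its
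type determines a menu of actions that turn resources into reward. An action
must be chosen before the next request is seen. The regret of a policy is its
expected shortfall relative to the best allocation for the realized sequence.
Network revenue management and order fulfillment are standard applications.

Policies that repeatedly solve a linear program (LP) can keep the regret
bounded in $T$. \citet{jk} proved this under nondegeneracy. That assumption was
removed by \citet{ag} for the multisecretary problem, by \citet{bw} for network
revenue management, and by \citet{vb} for general finite menus. \citet{lwz}
allow unknown arrival probabilities and solve few LPs. Standard first-order
policies, such as dual mirror descent, have $O(\sqrt T)$ regret \citep{blm}.

The closest work to ours is that of \citet{lz}. Their Theorem~3.1 gives bounded
regret, without nondegeneracy, for a policy that makes one block gradient
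update per period on a quadratically penalized LP. It relies on a slowly
changing forecast of the proportions of the remaining requests. Outside a
bounded expected number of periods, the forecast must be accurate in norm and
must assign probability at least $p_0>0$ to the arriving type. This covers
i.i.d., Markov-modulated, and independent nonstationary arrivals in which no
type is rare. It does not cover a type whose share of the remaining demand
tends to zero.

Other sufficient conditions are known for LP-based policies. \citet{vb} use an
all-time deviation bound on the remaining demand. \citet{bf} give general
conditions for problems with exchangeable actions, and show that late
uncertainty about the horizon can rule out bounded regret. For i.i.d.\
requests, the simulation-based policy of \citet{bkk} inherits the guarantees of
reference policies that satisfy certain conditions. Nonstationary arrivals with
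one historical sample are studied by \citet{fjw} and \citet{xsgyj}. To our
knowledge, the arrival processes that admit bounded regret have not been
characterized, even for independent arrivals and unlimited computation.

\subsection{Main results}

We strengthen the theorem of \citet{lz} and prove a converse.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{A weaker sufficient condition.} We bound the regret of a
first-order policy for every arrival sequence, forecast sequence, and capacity
(Theorem~\ref{thm:regret}). The regret is bounded under
Assumption~\ref{ass:accuracy}, which restricts neither the changes of the
forecast nor the probability of the arriving type, and which does not ask for
accuracy in norm. For any fixed $\gamma\in(0,1/2)$, the expected number of
block updates is $O(T^\gamma\log T)$ instead of $T$.

\item \emph{Necessity.} Suppose that the total demand of each type has a known
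order of magnitude. The arrivals may otherwise be arbitrarily dependent. Then
bounded regret is attainable on every instance if and only if some forecast
satisfies Assumption~\ref{ass:accuracy}, and a sample of the future demand is
then such a forecast (Corollary~\ref{cor:equivalence}). More generally, the
regret of the policy is at most a constant times one plus the optimal regret on
finitely many single-resource instances. With no assumption on the arrivals,
the constant becomes $O(\log T)$ (Theorem~\ref{thm:comparison}).

\item \emph{Independent arrivals.} We give an explicit necessary and sufficient
condition on the arrival probabilities (Theorem~\ref{thm:independent}). For
example, suppose that one of three types has probability $s^{-\alpha}/3$ when
$s$ periods remain, and the other two are equally likely. Bounded regret is
then attainable on every instance exactly when $\alpha\notin[1/2,1)$, and one
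block update per period suffices. For $0<\alpha\le1$, no forecast satisfies the
assumptions of \citet{lz}.
\end{itemize}
With one update per period, these bounds carry an additional term that counts
dense bursts of rare types. The term is $O(1)$ under the assumptions of
\citet{lz} and is always $O(\log^2T)$. It disappears when
$\lfloor\log_2T\rfloor+1$ updates are allowed in a period.

The policy does not re-optimize for the remaining capacity. It estimates one
fixed solution of the hindsight LP for the whole horizon, and each type follows
its own block of that solution. The converse rests on this separation by type.
Several ingredients are borrowed. The penalized gradient update and the use of
an error bound for infeasible points come from \citet{lz}. Selecting a largest
coordinate and counting the periods with a poor forecast come from \citet{vb}.
Sampled demand appears in \citet{tvr}, and frequent re-planning at both ends of
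the horizon in \citet{lwz}. Restarting a gradient method under an error bound
is a known way to obtain linear convergence \citep{xyly,chtv}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:algorithm}
states the policy and the results. Section~\ref{sec:lp} collects facts about
the hindsight LP. Sufficiency is proved in Section~\ref{sec:analysis} and
necessity in Section~\ref{sec:necessity}. Section~\ref{sec:conclusion} lists
open questions, and the appendix treats independent arrivals.

\section{Model and problem formulation}\label{sec:model}

\subsection{Online resource allocation}

An \emph{instance} has $d$ resources and, for each type $j\in[m]$, a menu
$\mathcal A_j$ of $K_j$ actions. Action $a\in\mathcal A_j$ has reward
$r_{ja}\ge0$ and consumption $w_{ja}\in\R_+^d$. Every menu contains rejection,
which has zero reward and consumption. Let $K:=\sum_jK_j$ and
$K_{\max}:=\max_jK_j$. We collect the rewards in $r\in\R^K$ and the
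consumptions in the columns of a matrix $W\ne0$. The block of $y\in\R^K$ that
belongs to type $j$ is $y_j$.

The horizon $T$ and the capacity $B\in\R_+^d$ are not part of the instance, and
$B$ need not be proportional to $T$. In period $t$, a policy sees the type
$J_t$ and takes an action in $\mathcal A_{J_t}$. Its total consumption may
never exceed $B$. Let $\REV_T^\pi$ be the reward of policy $\pi$, and let
$\OPT_T$ be the largest reward feasible for the realized sequence. Define
\[
 \Reg_T(\pi;B):=\E[\OPT_T-\REV_T^\pi],
 \qquad
 \Reg_T^*(\mathcal I):=\sup_{B}\inf_{\pi}\Reg_T(\pi;B).
\]
The infimum is over all online policies for the instance $\mathcal I$. These
policies may know the law of the arrivals and use unlimited computation.

For a demand vector $x\in\R_+^m$, let
\[
 \cY(x):=\{y\in\R_+^K:\one^\top y_j=x_j,\ j\in[m]\},
 \qquad
 \Phi(B,x):=\max\{r^\top y:y\in\cY(x),\ Wy\le B\}.
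\]
With $N:=\sum_{t=1}^T\mathbf e_{J_t}$, where $\mathbf e_j$ is the $j$th unit
vector in $\R^m$, the hindsight LP satisfies $\Phi(B,N)\ge\OPT_T$. We break
ties in a fixed way. Let $r^0:=r$, and let $r^1,\ldots,r^K$ be the unit vectors
of $\R^K$. Then $z(B,x)$ denotes the unique feasible point that maximizes
$((r^0)^\top y,\ldots,(r^K)^\top y)$ lexicographically.

\subsection{Arrivals and forecasts}

An \emph{arrival model} specifies, for each $T$, random types $J_1,\ldots,J_T$
and a filtration $(\cF_t)$ that are unaffected by the decisions. Here $\cF_t$
is the information available for the decision in period $t$, including $J_t$.
A policy may also use a random seed. A \emph{forecast} is a sequence of
probability vectors $\eta_t\in\R_+^m$, where $\eta_t$ depends on $\cF_t$ and on
a seed of its own. The two seeds and $\cF_T$ are independent. Let
\begin{gather*}
 s_t:=T-t+1,\qquad P_t:=\sum_{u<t}\mathbf e_{J_u},\qquad
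 n_t:=N_{J_t}-P_{t,J_t},\\
 \widehat N_t:=P_t+s_t\eta_t,\qquad \widehat n_t:=s_t\eta_{t,J_t}.
\end{gather*}
Thus $n_t\ge1$ counts the remaining requests of the arriving type, and
$\widehat N_t$ and $\widehat n_t$ are the forecasts of $N$ and $n_t$.

We test a forecast only through the \emph{window functions}
\[
 f_{j,v,\beta}(x):=\min\bigl\{\pos{v^\top x+\beta},\,x_j\bigr\},
 \qquad j\in[m],\ v\in\R^m,\ \beta\in\R.
\]
One may think of $f_{j,v,\beta}(x)$ as the number of type $j$ requests that fit
into a leftover capacity $v^\top x+\beta$. For $\rho>0$, define
\[
 \cE_T(j,v,\rho):=\sup_{\beta\in\R}\sum_{t=1}^T
 \Prob\Bigl(J_t=j,\
 \bigl|f_{j,v,\beta}(\widehat N_t)-f_{j,v,\beta}(N)\bigr|>\rho n_t\Bigr).
\]

\begin{assumption}\label{ass:accuracy}
For all $j\in[m]$, $v\in\R^m$, and $\rho>0$, we have
$\sup_T\cE_T(j,v,\rho)<\infty$.
\end{assumption}

The second condition concerns only the time available for computation. Let
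$\lambda_t:=\log_2(s_t/n_t)$. For positive integers $G$ and $h$, period $t$ is
\emph{$(G,h)$-crowded} if at least $h$ requests of type $J_t$ arrive in the
periods $u$ with $t<u\le t+(\lambda_t/G)^2$. Let $\Gamma_{G,h}$ be the number
of such periods, and let $G_T:=\lfloor\log_2T\rfloor+1$. Since
$0\le\lambda_t<G_T$, every arrival sequence satisfies
\begin{equation}\label{eq:no-crowding}
 \Gamma_{G_T,1}=0
 \qquad\text{and}\qquad
 \Gamma_{1,G_T^2}=0.
\end{equation}

\begin{assumption}\label{ass:bursts}
There is an integer $h$ with $\sup_T\E\,\Gamma_{1,h}<\infty$.
\end{assumption}

\subsection{Arrival models}

\noindent\emph{Model A: The forecasts of Li and Zhang.}
Let $\nu_t:=(N-P_t)/s_t$. There is a $p_0>0$ such that
\begin{equation}\label{eq:lz}
 \sup_T\sum_{t=1}^T\Prob\bigl(\norm{\eta_t-\nu_t}_2>\rho
 \text{ or }\eta_{t,J_t}<p_0\bigr)<\infty
 \qquad\text{for every }\rho>0.
\end{equation}
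This is Assumption~2 of \citet{lz}. We do not impose their Assumption~1, which
bounds $\norm{\eta_{t+1}-\eta_t}_2$.

\medskip\noindent\emph{Model B: Arbitrary arrivals with a sampled forecast.}
A forecast is \emph{sampled} if, for each $t$, the vectors $\widehat N_t$ and
$N$ have the same conditional law given $\cF_t$. Every arrival model has one,
obtained by simulating the remaining periods once. The samples of different
periods may be dependent. An arrival model has \emph{known scale} if there are
a constant $D\ge2$ and deterministic numbers $\theta_{j,T}>0$ such that
\[
 \sup_T\sum_{j=1}^m
 \E\bigl[N_j\one\{N_j\notin[\theta_{j,T},D\theta_{j,T}]\}\bigr]<\infty.
\]
These numbers are used only in the analysis. For example, the model has known
scale if $\Prob(N_j<p_0T)=O(1/T)$ for every $j$ and some $p_0>0$.

\medskip\noindent\emph{Model C: Independent arrivals with one historical path.}
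The types are independent, and $\cF_t$ is generated by $J_1,\ldots,J_t$. The
probabilities $p_{t,j}:=\Prob(J_t=j)$ are arbitrary. They may vanish and may
depend on $T$. Given an independent copy $J'_1,\ldots,J'_T$ of the arrivals,
which serves as the seed of the forecast, we use the sampled forecast
$\widehat N_t=P_{t+1}+\sum_{u>t}\mathbf e_{J'_u}$.

\begin{proposition}\label{prop:models}
Model A satisfies Assumptions~\ref{ass:accuracy} and~\ref{ass:bursts}. Model C
has known scale, and
\begin{equation}\label{eq:scale}
 \E\bigl[N_j\one\{N_j\notin[\tfrac12\E N_j,2\E N_j]\}\bigr]\le4.
\end{equation}
\end{proposition}

\begin{proof}
The function $f_{j,v,\beta}$ is Lipschitz with constant
$l:=\max\{1,\norm v_2\}$. Apply \eqref{eq:lz} with tolerance
$\frac{p_0}2\min\{1,\rho/l\}$. Outside the event in \eqref{eq:lz}, we have
$n_t\ge p_0s_t/2$, so $l\norm{\widehat N_t-N}_2\le\rho n_t$. Moreover,
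$\lambda_t\le\log_2(2/p_0)$, so the period is not $(1,h)$-crowded for
$h>\log_2^2(2/p_0)$.

In Model C, let $\mu:=\E N_j$, which we may take to be positive. Outside
$[\mu/2,2\mu]$, we have $|N_j-\mu|\ge\max\{\mu,N_j\}/2$, and hence
$N_j\le4(N_j-\mu)^2/\mu$. Now \eqref{eq:scale} follows from $\Var N_j\le\mu$.
\end{proof}

\section{Algorithm and main results}\label{sec:algorithm}

\subsection{The policy}

The policy stores the vector $X_t\in\R^K$, where $X_{t,ja}$ is the number of
times action $a$ was selected for type $j$ before period $t$. It also stores a
target $\widehat z_j$ for each type, which estimates $z_j(B,N)$. It selects the
action whose count is furthest below its target.

The targets are produced by \emph{jobs}, which run alongside the decisions. A
job estimates $z(B,x)$ for one forecast $x$ in phases $k=0,\ldots,K$. Phase $k$
uses the objective values $\alpha_0,\ldots,\alpha_{k-1}$ found in the earlier
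phases and the function
\begin{equation}\label{eq:penalized}
 F(y):=\kappa\,(r^k)^\top y-\tfrac12\widetilde\zeta(y)^2,
 \qquad
 \widetilde\zeta(y)^2:=\norm{\pos{Wy-B}}_2^2
 +\sum_{i<k}\pos{\alpha_i-(r^i)^\top y}^2.
\end{equation}
It is concave, and its gradient is Lipschitz with constant
$L:=1+\norm r_2^2+\sum_{j,a}\norm{w_{ja}}_2^2$. A \emph{step} is the Euclidean
projection
\begin{equation}\label{eq:step}
 y\leftarrow\Pi_{\cY(x)}\bigl(y+\nabla F(y)/L\bigr).
\end{equation}

\begin{algorithm}[H]
\caption{$\mathrm{Job}(x,y^0,s,\widehat n,Q)$}\label{alg:job}
\begin{algorithmic}[1]
\For{$k=0,\ldots,K$}
 \State Set $y\gets y^0$ and $R\gets Qs$.
 \While{$R>R_k:=(1+\widehat n)Q^{k-K-1}$}
  \State Take $Q$ steps \eqref{eq:step} with $\kappa=R/\sqrt Q$, and then set
  $R\gets R/2$.
 \EndWhile
 \State Set $\alpha_k\gets(r^k)^\top y$.
\EndFor
\State Return $y$.
\end{algorithmic}
\end{algorithm}

Block $j$ of \eqref{eq:step} depends on the other blocks only through $Wy$ and
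$r^\top y$. We therefore carry out a step as $m$ \emph{block updates}, using
the old values of these two quantities while accumulating the new ones. The
reset $y\gets y^0$ is done block by block within the next step. An update of
block $j$ costs $O(dK_j+K_j\log K_j)$ operations, the same as in \citet{lz}.

The requests of each type are divided into consecutive \emph{epochs}. An epoch
of \emph{level} $h$ consists of $2h$ requests of that type, unless the horizon
ends first. When the epoch opens, one of its first $h$ positions is drawn
uniformly. The period in which that request arrives is the \emph{sample period}
of the epoch. The forecast is read only in sample periods.

\begin{algorithm}[H]
\caption{The policy $\pi_G$}\label{alg:policy}
\begin{algorithmic}[1]
\Require The instance, $T$, $B$, a forecast, an exponent $\gamma\in(0,1/2)$,
and an integer $G\ge1$.
\State Set $X\gets0$ and $\widehat z\gets0$. Open an epoch of level $1$ for
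every type.
\For{$t=1,\ldots,T$}
 \State Observe $j\gets J_t$. Let $h$ be the level of the current epoch of
 type $j$.
 \If{$t$ is the sample period of this epoch}
  \State Start $\mathrm{Job}(\widehat N_t,X,s_t,\widehat n_t,
  1+\lceil h^\gamma\rceil)$ for type $j$, on a copy of $X$.
  \State Set the next level of type $j$ to $2h$ if $\widehat n_t\ge40h$, and to
  $\lceil h/2\rceil$ otherwise.
 \EndIf
 \State Select $a\in\argmax_{a'\in\mathcal A_j}(\widehat z_{ja'}-X_{ja'})$ and
 set $X_{ja}\gets X_{ja}+1$.
 \State Execute $a$ if the remaining capacity allows it, and reject otherwise.
 \State Advance the job of type $1+(t\bmod m)$, if unfinished, by up to $G$
 block updates.
 \If{the request is the last one of its epoch}
  \State If the job of type $j$ has returned a vector $y$, set
  $\widehat z_j\gets y_j$.
  \State Discard this job and open the next epoch of type $j$.
 \EndIf
\EndFor
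\end{algorithmic}
\end{algorithm}

The policy uses no sensitivity constant of the LP and no parameter of the
arrival model. It keeps up to $m$ iterates rather than one, and it copies
$O(K+d)$ numbers when a job starts.

\subsection{Main results}

Throughout, $\gamma$ is fixed. Let $\rho_0:=1/(16K_{\max})$. Period $t$ is
\emph{accurate} if
\begin{equation}\label{eq:accurate}
 \norm{z_{J_t}(B,\widehat N_t)-z_{J_t}(B,N)}_1\le\rho_0n_t.
\end{equation}
Let $\Xi$ be the number of inaccurate periods. Let $\overline w$ and
$\underline w$ be the largest and the smallest positive entry of $W$, and let
$\bar R:=\norm r_\infty(1+d\,\overline w/\underline w)$.

\begin{theorem}\label{thm:regret}
There are constants $h_1$ and $C$, depending only on the instance and $\gamma$,
with the following property. Fix any $T$, $B$, positive integers $G$ and $h_0$,
and any sequences of arrivals and forecasts. Then, in expectation over the
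draws of the policy,
\begin{equation}\label{eq:main}
 \E\bigl[\Phi(B,N)-\REV_T^{\pi_G}\bigr]
 \le\bar R\bigl(1+1020\,m(h_0+h_1)+68(\Xi+\Gamma_{G,h_0})\bigr).
\end{equation}
In expectation, the policy starts at most $C(\log(2T)+\Xi)$ jobs and performs
at most $C(T^\gamma+\Xi)\log(2T)$ block updates.
\end{theorem}

The constant $h_1$ is given in \eqref{eq:h1}. It is bounded by a polynomial in
$m$, $K$, $L$, and the sensitivity constant $H$ of Section~\ref{sec:lp}.

\begin{corollary}\label{cor:sufficiency}
Under Assumption~\ref{ass:accuracy}, every instance satisfies
$\sup_{T,B}\Reg_T(\pi_{G_T};B)<\infty$. If Assumption~\ref{ass:bursts} also
holds, then $\sup_{T,B}\Reg_T(\pi_1;B)<\infty$. In both cases, the expected
number of block updates is $O(T^\gamma\log T)$.
\end{corollary}

By Proposition~\ref{prop:models}, the statement about $\pi_1$ covers every
arrival model and forecast allowed in Theorem~3.1 of \citet{lz}. We now turn to
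the converse.

\begin{theorem}\label{thm:comparison}
For every instance, there are a constant $C$ and a finite set $\mathfrak U$ of
single-resource instances on the same types with the following property. For
every arrival model, every sampled forecast, all $T$ and $B$, all
$\theta_1,\ldots,\theta_m>0$, and every $D\ge2$,
\[
 \Reg_T(\pi_{G_T};B)\le
 C\log D\,\Bigl(1+\max_{\cU\in\mathfrak U}\Reg_T^*(\cU)\Bigr)
 +C\sum_{j=1}^m\E\bigl[N_j\one\{N_j\notin[\theta_j,D\theta_j]\}\bigr].
\]
The same bound holds for $\pi_1$ with the additional term
$C\min_h(h+\E\Gamma_{1,h})\le CG_T^2$.
\end{theorem}

With $\theta_j=1$ and $D=2T$, the last sum is zero for every arrival model.
When the scale is known, $D$ is a constant and the sum is bounded.

\begin{corollary}\label{cor:equivalence}
For an arrival model with known scale, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
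\item Every instance $\mathcal I$ satisfies $\sup_T\Reg_T^*(\mathcal I)<\infty$.
\item Every single-resource instance $\mathcal I$ satisfies
$\sup_T\Reg_T^*(\mathcal I)<\infty$.
\item Every sampled forecast satisfies Assumption~\ref{ass:accuracy}.
\item Some forecast satisfies Assumption~\ref{ass:accuracy}.
\end{enumerate}
When they hold, $\pi_{G_T}$ with any sampled forecast has bounded regret on
every instance.
\end{corollary}

For independent arrivals, the condition can be read from the probabilities.
Given $j$ and $v$, define, for $t=0,\ldots,T$,
\[
 \mu_t:=\sum_{u>t}p_{u,j},
 \qquad
 \sigma_t^2:=1+\sum_{u>t}\Var(v_{J_u}),
 \qquad
 \omega_t:=\min\Bigl\{1,\frac{\sigma_t+\mu_0}{\sigma_0}\Bigr\}.
\]

\begin{theorem}\label{thm:independent}
In Model C, every instance $\mathcal I$ satisfies
$\sup_T\Reg_T^*(\mathcal I)<\infty$ if and only if
\begin{equation}\label{eq:criterion}
 \Psi_T(j,v,c):=\sum_{t=1}^Tp_{t,j}\,\omega_t\exp(-c\mu_t^2/\sigma_t^2)
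\end{equation}
is bounded in $T$ for all $j\in[m]$, $v\in\R^m$, and $c>0$. In that case, the
historical forecast satisfies Assumption~\ref{ass:accuracy}, and
Corollary~\ref{cor:sufficiency} applies.
\end{theorem}

Informally, the exponential in \eqref{eq:criterion} is the chance that the
remaining noise exceeds the remaining demand of type $j$. The factor $\omega_t$
is the chance that this noise affects the best action for type $j$.

\begin{corollary}\label{cor:examples}
Consider Model C.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Suppose that $\sum_{u\ge t}p_{u,j}\ge\psi(s_t)$ for all $t$ and $j$, for
a fixed function $\psi$. If $\psi(s)/\sqrt{s\log s}\to\infty$, then $\pi_{G_T}$
has bounded regret on every instance. If
$\psi(s)=\min\{s/3,a\sqrt{s\ln(2s)}\}$ for any $a>0$, then there are such
probabilities and an instance with unbounded $\Reg_T^*$.
\item Let $m=3$, $p_{t,3}=s_t^{-\alpha}/3$ with $\alpha>0$, and
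$p_{t,1}=p_{t,2}$. If $\alpha\notin[1/2,1)$, then $\pi_1$ has bounded regret on
every instance. Otherwise, some instance has unbounded $\Reg_T^*$. For
$\alpha\le1$, no forecast satisfies \eqref{eq:lz}.
\end{enumerate}
\end{corollary}

\subsection{Overview of the analysis}

The loss is controlled by the amount by which the final counts exceed $z(B,N)$.
A selection adds nothing to this excess if the target is within a small
fraction of $n_t$ of $z_j(B,N)$. Because $z(B,N)$ does not move, a target
computed in one accurate period remains useful for the whole next epoch. The
levels keep epochs long enough for their jobs to finish and short relative to
$n_t$. An inaccurate period can spoil $O(h)$ selections, but it is sampled with
probability at most $1/h$.

Window functions connect this upper bound to the converse. A coordinate of
$z(B,\cdot)$ changes by no more than one of finitely many window functions
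(Lemma~\ref{lem:windows}). On the other hand, each window function must be
matched by every low-regret policy for a certain single-resource instance
(Lemma~\ref{lem:upgrade}). The past decisions of such a policy locate the
function to within about $n_t$. We sharpen this to $\rho n_t$ by cutting the
window into $O(1/\rho)$ parts and magnifying each part into an instance of its
own.

\section{Properties of the hindsight LP}\label{sec:lp}

We write $H\ge1$ for a constant, depending only on the instance, that is large
enough for both Lemma~\ref{lem:pieces} and inequality \eqref{eq:hoffman} below.

\subsection{Sensitivity results}

The first lemma is a form of the basis decomposition of \citet{ww}.

\begin{lemma}\label{lem:pieces}
There is a finite family of linear maps $\R^{d+m}\to\R^K$ such that every
segment in $\R_+^{d+m}$ splits into finitely many closed subsegments, on each
of which $z$ equals one of the maps. In particular,
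$\norm{z(B,x)-z(B,x')}_2\le H\norm{x-x'}_2$.
\end{lemma}

\begin{proof}
Add slack variables to write the constraints as $Au=(B,x)$, $u\ge0$. The matrix
$A$ is nonnegative and has full row rank. Call $u\ge0$ optimal if it is the
lexicographic maximizer for the right-hand side $Au$. Let $u$ be optimal with
support $S$. Then every $u'\ge0$ supported in $S$ is optimal. Indeed, if $u''$
improved on $u'$, then $u+\epsilon(u''-u')$ would improve on $u$ for small
$\epsilon>0$.

The maximizer is unique and $u$ is positive on $S$, so the columns in $S$ are
linearly independent. Extend them to a basis. On the cone generated by the
columns in $S$, the maximizer is given by the inverse of this basis. Finitely
many such polyhedral cones cover $\R_+^{d+m}$, which proves the first claim.
The second holds when $H$ bounds the norms of the basis inverses.
\end{proof}

The next proof uses the idea behind the max--min representation of piecewise
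linear functions \citep{ov}.

\begin{lemma}\label{lem:windows}
There are a finite set $\mathcal V\subset\R^m$ and a constant $C$, depending
only on the instance, such that, for every $T$, $B$, arrival model, and
forecast,
\[
 \E\,\Xi\le C\max_{j\in[m],\,v\in\mathcal V}\cE_T(j,v,\rho_0/K_{\max}).
\]
\end{lemma}

\begin{proof}
Fix $B$ and $(j,a)$, and write $g(x):=z_{ja}(B,x)$. Each map in
Lemma~\ref{lem:pieces} gives an affine function $v^\top x+\beta$, where $v$
does not depend on $B$. Let $\mathcal V$ consist of these vectors for all
$(j,a)$. We claim that, with the maximum taken over these affine functions,
\begin{equation}\label{eq:window-domination}
 |g(x)-g(x')|\le\max_{(v,\beta)}|f_{j,v,\beta}(x)-f_{j,v,\beta}(x')|,
 \qquad x,x'\in\R_+^m.
\end{equation}
The function
$\xi\mapsto g(x'+\xi(x-x'))-(1-\xi)g(x')-\xi g(x)$
is continuous and piecewise affine, and it vanishes at $0$ and $1$. One of its
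pieces has nonnegative slope and a zero in $[0,1]$. If the first piece has
nonnegative slope, take that piece. Otherwise, take the piece immediately to
the left of the smallest positive zero.

The corresponding pair $(v,\beta)$ satisfies $v^\top x'+\beta\le g(x')$ and
$v^\top x+\beta\ge g(x)$. Since $g(x')\ge0$ and $g(x)\le x_j$, we get
$f_{j,v,\beta}(x')\le g(x')$ and $f_{j,v,\beta}(x)\ge g(x)$. Exchanging $x$ and
$x'$ completes the proof of \eqref{eq:window-domination}. In an inaccurate
period, some coordinate in \eqref{eq:accurate} differs by more than
$\rho_0n_t/K_{\max}$, so a union bound proves the lemma.
\end{proof}

\subsection{An error bound}

Fix $B$ and $x$, and let $\alpha_i^*:=(r^i)^\top z(B,x)$. For $k=-1,\ldots,K$,
define
\[
 \zeta_k(y):=\Bigl(\norm{\pos{Wy-B}}_2^2
 +\sum_{i=0}^k\pos{\alpha_i^*-(r^i)^\top y}^2\Bigr)^{1/2},
 \qquad
 \cO_k:=\{y\in\cY(x):\zeta_k(y)=0\}.
\]
For $k\ge0$, the set $\cO_k$ consists of the maximizers of $(r^k)^\top y$ over
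$\cO_{k-1}$, and $\cO_K=\{z(B,x)\}$. By the theorem of \citet{hoffman}, the
Euclidean distance to a nonempty polyhedron is at most a constant times the
norm of the constraint violations, and the constant depends only on the
constraint matrix. Hence, for all $B$, $x$, and $k$,
\begin{equation}\label{eq:hoffman}
 \dist(y,\cO_k)\le H\zeta_k(y),\qquad y\in\cY(x).
\end{equation}
The case $k=0$ of the next lemma corresponds to Lemma~4.3 of \citet{lz}.

\begin{lemma}\label{lem:error-bound}
Let $H':=1+H\sqrt L$. For $0\le k\le K$ and $y\in\cY(x)$,
\[
 \dist(y,\cO_k)\le H\bigl(\alpha_k^*-(r^k)^\top y+H'\zeta_{k-1}(y)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\alpha_k^*-(r^k)^\top y$. The point of $\cO_{k-1}$ nearest to $y$
has objective value at most $\alpha_k^*$, and $\norm{r^k}_2\le\sqrt L$. Thus
$\Delta\ge-H\sqrt L\,\zeta_{k-1}(y)$ by \eqref{eq:hoffman}. It follows that
$\zeta_k(y)\le\zeta_{k-1}(y)+\pos\Delta\le\Delta+H'\zeta_{k-1}(y)$. Apply
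\eqref{eq:hoffman} again.
\end{proof}

\section{Regret analysis}\label{sec:analysis}

In this section, the arrivals and forecasts are fixed, and $z^*:=z(B,N)$.

\subsection{Bounding the loss by the excess}

Define the \emph{excess} $M:=\norm{\pos{X_{T+1}-z^*}}_1$. The selection of
action $a$ for type $j$ in period $t$ is an \emph{error} if
$z^*_{ja}-X_{t,ja}<1$. Only an error can increase $\norm{\pos{X_t-z^*}}_1$, and
it does so by at most one. Hence $M$ is at most the number of errors.

\begin{lemma}\label{lem:loss}
On every path, $\Phi(B,N)-\REV_T^{\pi_G}\le\bar R(1+M)$.
\end{lemma}

\begin{proof}
The entries of $X_{T+1}$ and those of $z^*$ both sum to $T$. Hence
$\norm{\pos{z^*-X_{T+1}}}_1=M$, and
$r^\top X_{T+1}\ge\Phi(B,N)-\norm r_\infty M$.

Suppose that resource $i$ blocks $k\ge1$ selections. The selections up to and
including the first of these require more than $B_i$ units of it, and each
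later blocked selection requires at least $\underline w$. Thus
$B_i+(k-1)\underline w<(WX_{T+1})_i\le B_i+\overline wM$. At most
$d(1+\overline wM/\underline w)$ selections are therefore blocked, and each
loses at most $\norm r_\infty$.
\end{proof}

\subsection{Accuracy of a job}

Let $Q_1:=H^2\bigl(L+(1+H')^2\bigr)^2$. Note that
$Q_1\ge\max\{4L,2(1+2H)\}$.

\begin{lemma}\label{lem:job}
Let $Q\ge2$, $s\ge1$, and $0\le\widehat n\le s$. Algorithm~\ref{alg:job} uses
at most
\begin{equation}\label{eq:job-size}
 mQ(K+1)\Bigl(\log_2\frac{s}{1+\widehat n}+(K+3)\log_2Q\Bigr)
\end{equation}
block updates. If $Q\ge Q_1$ and $\norm{y^0-z(B,x)}_2\le Qs$, its output
satisfies $\norm{y-z(B,x)}_2\le(1+\widehat n)/Q$.
\end{lemma}

\begin{proof}
Each phase makes at most $\lceil\log_2(Qs/R_0)\rceil$ passes through the while
loop, which gives \eqref{eq:job-size}.

A step from any $y\in\R^K$ to $y^+$ satisfies
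$F(u)-F(y^+)\le\frac L2(\norm{y-u}_2^2-\norm{y^+-u}_2^2)$ for all $u\in\cY(x)$
\citep[Lemma~2.3]{bt}. Taking $u=y$ shows that $F$ does not decrease once the
iterate is in $\cY(x)$. By summation, $Q$ steps from $y$ to $y'$ satisfy
\begin{equation}\label{eq:gradient-rate}
 F(u)-F(y')\le\frac{L\norm{y-u}_2^2}{2Q},\qquad u\in\cY(x).
\end{equation}

We show by induction on $k$ that phase $k$ maintains $\dist(y,\cO_k)\le R$, and
so ends with $\dist(y,\cO_k)\le R_k$. The case $k=K$ then proves the lemma. The
inequality holds at the start of the phase because $z(B,x)\in\cO_k$. The
earlier phases give $|\alpha_i-\alpha_i^*|\le\sqrt LR_i$ for $i<k$. Hence, in
every pass of phase $k$,
\[
 \sum_{i<k}|\alpha_i-\alpha_i^*|\le\frac{2\sqrt LR_k}Q
 \le\frac{R_k}{\sqrt Q}\le\kappa,
\]
and so $|\widetilde\zeta-\zeta_{k-1}|\le\kappa$ at every point.

Consider a pass from $y$ to $y'$, and let $u\in\cO_k$ satisfy
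$\norm{y-u}_2\le R=\kappa\sqrt Q$. Let $\Delta:=\alpha_k^*-(r^k)^\top y'$.
Since $\widetilde\zeta(u)\le\kappa$, inequality \eqref{eq:gradient-rate} gives
$\kappa\Delta+\frac12\widetilde\zeta(y')^2\le\frac12(L+1)\kappa^2$. Using
$2\kappa H'\widetilde\zeta\le\widetilde\zeta^{\,2}+\kappa^2H'^2$, we obtain
\[
 \Delta+H'\zeta_{k-1}(y')
 \le\Delta+H'\widetilde\zeta(y')+H'\kappa
 \le\frac\kappa2\bigl(L+(1+H')^2\bigr).
\]
Lemma~\ref{lem:error-bound} now gives
$\dist(y',\cO_k)\le\kappa\sqrt{Q_1}/2\le R/2$.
\end{proof}

\subsection{The levels of the epochs}

Fix a type $j$ and a set $\mathcal B$ of periods that contains all inaccurate
periods and does not depend on the draws. The entries of $z_j(B,x)$ sum to
$x_j$, so \eqref{eq:accurate} implies
\begin{equation}\label{eq:count-accuracy}
 n_t/2\le\widehat n_t\le3n_t/2,\qquad t\notin\mathcal B.
\end{equation}
Let epoch $e$ of type $j$ have level $h^e$ and sample period $\tau_e$. Let
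$b_e$ be the number of type $j$ requests in this and all later epochs. Call
epoch $e$ \emph{regular} if $b_{e'}\ge12h^{e'}$ for every $e'\le e$. A regular
epoch is completed, and $b_{e+1}=b_e-2h^e$. Let $\bar e$ be the first epoch
that is not regular, and let
\[
 Y_j:=\sum_{e<\bar e}h^e\,\one\{\tau_e\in\mathcal B\}.
\]

\begin{lemma}\label{lem:epochs}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=0pt]
\item $\E Y_j\le|\{t\in\mathcal B:J_t=j\}|$.
\item $h^{\bar e}\le1+2Y_j$ and $b_{\bar e}\le12+24Y_j$.
\item On every path and for every real $h_*\ge1$, the levels of the regular
epochs with $h^e<h_*$ sum to at most $124h_*+\frac32Y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The earlier draws determine the position, level, and regularity of epoch
$e$. Given these draws, the expectation of $h^e\one\{\tau_e\in\mathcal B\}$ for
a regular epoch is the number of its first $h^e$ requests that arrive in
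$\mathcal B$. The epochs are disjoint, so (i) follows.

(ii) Since $b_{\bar e}<12h^{\bar e}$, it suffices to bound $h^{\bar e}$.
Suppose that $h^{\bar e}>1$, and let $e:=\bar e-1$. If the level was halved
after epoch $e$, then $b_{\bar e}\ge10h^e=20h^{\bar e}$, which is impossible.
So it was doubled. If $\tau_e\notin\mathcal B$, then
$b_e\ge n_{\tau_e}\ge\frac23\cdot40h^e>26h^e$ by \eqref{eq:count-accuracy}.
This gives $b_{\bar e}>12h^{\bar e}$, which is also impossible. Hence
$\tau_e\in\mathcal B$ and $h^{\bar e}\le2Y_j$.

(iii) Let $\Sigma$ be the sum of the levels of the regular epochs with
$h^e<2h_*$ after which the level is not doubled. If such an epoch has
$\tau_e\notin\mathcal B$, then $n_{\tau_e}<80h^e$, so
$b_e<81h^e<162h_*$. These epochs are disjoint sets of $2h^e$ requests among the
last $162h_*$ requests of type $j$. Therefore $\Sigma\le81h_*+Y_j$.

All levels are powers of two. Between two doublings from the same level $h$,
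there is a halving from level $2h$. The levels of the regular epochs with
$h^e<h_*$ that are followed by a doubling thus sum to at most $2h_*+\Sigma/2$.
Adding $\Sigma$ proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

Define
\begin{equation}\label{eq:h1}
 Q_0:=\max\{Q_1,48K_{\max},4080m\},
 \qquad
 h_1:=\max\Bigl\{Q_0^{1/\gamma},\bigl(12m^2(K+1)\bigr)^{2/(1-2\gamma)}\Bigr\}.
\end{equation}
For $h\ge h_1$, the number $Q=1+\lceil h^\gamma\rceil\le3h^\gamma$ satisfies
\begin{equation}\label{eq:large-level}
 Q\ge Q_0,
 \qquad
 \sqrt h\ge4m^2(K+1)Q\ge(K+4)\log_2Q.
\end{equation}
Let $\mathcal B$ be the set of periods that are inaccurate or
$(G,h_0)$-crowded. Fix the draws, and let
\[
 h_*:=h_0+h_1+\frac M{1020m}.
\]
Consider a regular epoch $e$ of type $j$ with level $h\ge h_*$ and sample
period $\tau\notin\mathcal B$. In Steps 1--3, we show that epoch $e+1$ contains
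no error.

\medskip\noindent\emph{Step 1: The job finishes.}
Let $\tau'$ be the last period of epoch $e$. At least $h\ge h_0$ requests of
type $j$ arrive in $(\tau,\tau']$, and $\tau$ is not crowded. Hence
$\tau'-\tau\ge\max\{h,(\lambda_\tau/G)^2\}$, and so
$G(\tau'-\tau)\ge\max\{h,\sqrt h\lambda_\tau\}$. Since $h\ge m$, the number of
block updates available to the job is at least
\[
 G\Bigl\lfloor\frac{\tau'-\tau}m\Bigr\rfloor
 \ge\frac{\sqrt h\,(\lambda_\tau+\sqrt h)}{4m}
 \ge mQ(K+1)\bigl(\lambda_\tau+(K+4)\log_2Q\bigr),
\]
by \eqref{eq:large-level}. This is at least \eqref{eq:job-size}, because
$\widehat n_\tau\ge n_\tau/2$.

\medskip\noindent\emph{Step 2: The target is accurate.}
The entries of $z^*-X_\tau$ sum to $s_\tau$, and $X_\tau\le X_{T+1}$. Thus
$\norm{z^*-X_\tau}_1\le s_\tau+2M$. Since
$\norm{\widehat N_\tau-N}_2\le2s_\tau$, Lemma~\ref{lem:pieces} gives
\[
 \norm{X_\tau-z(B,\widehat N_\tau)}_2\le(1+2H)s_\tau+2M\le Qs_\tau.
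\]
The last inequality uses $Q\ge2(1+2H)$ and $Qs_\tau\ge4080mh\ge4M$. By
Lemma~\ref{lem:job}, the output of the job is within
$(1+\widehat n_\tau)/Q\le3n_\tau/Q\le\rho_0n_\tau$ of $z(B,\widehat N_\tau)$.
Since $\tau$ is accurate, the target used in epoch $e+1$ satisfies
$\norm{\widehat z_j-z_j^*}_\infty\le2\rho_0n_\tau$.

\medskip\noindent\emph{Step 3: The next epoch has no error.}
Let a request of epoch $e+1$ arrive in period $t$. Epochs $e$ and $e+1$ contain
at most $6h$ requests, so $n_t\ge b_e-6h\ge b_e/2\ge\max\{n_\tau/2,6h\}$. Hence
$\norm{\widehat z_j-z_j^*}_\infty\le n_t/(4K_{\max})$. The entries of
$z_j^*-X_{t,j}$ sum to $n_t$, so one of them is at least $n_t/K_{\max}$. The
selected action $a$ therefore satisfies
\[
 z^*_{ja}-X_{t,ja}\ge\frac{n_t}{K_{\max}}-\frac{2n_t}{4K_{\max}}
 \ge\frac{3h}{K_{\max}}\ge1.
\]

\medskip\noindent\emph{Step 4: Counting the errors.}
An error of type $j$ lies in the first epoch, in an epoch $e\ge\bar e$, or in
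the successor of a regular epoch $e$ with $h^e<h_*$ or $\tau_e\in\mathcal B$.
Such a successor has at most $4h^e$ requests. By Lemma~\ref{lem:epochs}, the
number of errors of type $j$ is at most
\[
 2+(12+24Y_j)+4\bigl(124h_*+\tfrac32Y_j\bigr)+4Y_j\le510h_*+34Y_j.
\]
Summing over $j$ gives $M\le510m(h_0+h_1)+M/2+34\sum_jY_j$. Hence
$M\le1020m(h_0+h_1)+68\sum_jY_j$. Lemma~\ref{lem:epochs}(i) and
Lemma~\ref{lem:loss} now prove \eqref{eq:main}.

\medskip\noindent\emph{Step 5: Counting the work.}
Apply Lemma~\ref{lem:epochs} with $\mathcal B$ equal to the set of inaccurate
periods. No level exceeds $T$, so by \eqref{eq:job-size} a job of level $h$
uses $O(h^\gamma\log(2T))$ block updates. Part (iii) with $h_*=2h$ shows that
type $j$ has at most $248+3Y_j/(2h)$ regular epochs of level $h$. Summing over
powers of two, these epochs account for $O(\log(2T)+Y_j)$ jobs and
$O((T^\gamma+Y_j)\log(2T))$ updates.

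The level of an epoch is at most the number of requests in the preceding one.
The levels of the other epochs therefore sum to at most
$h^{\bar e}+b_{\bar e}=O(1+Y_j)$. Taking expectations completes the proof.
\qed

\begin{proof}[Proof of Corollary~\ref{cor:sufficiency}]
The draws of the policy are independent of the arrivals and forecasts, so we
may take expectations in Theorem~\ref{thm:regret}. By Lemma~\ref{lem:windows},
$\E\,\Xi$ is bounded uniformly in $T$ and $B$. For $\pi_{G_T}$, take $h_0=1$
and use \eqref{eq:no-crowding}. For $\pi_1$, take $h_0$ from
Assumption~\ref{ass:bursts}.
\end{proof}

\section{Necessity of the forecast condition}\label{sec:necessity}

\subsection{Upgrade instances}

Fix $j\in[m]$ and $v\in\R^m$. Let $\bar v:=1+2\norm v_\infty$ and
$w_i:=\bar v-v_i\in[1,2\bar v]$. The \emph{upgrade instance} $\cU_{j,v}$ has
one resource. A request of type $i$ may be rejected or receive basic service,
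which consumes $w_i$ and earns $2w_i$. A request of type $j$ may instead be
upgraded, which consumes $w_j+1$ and earns $2w_j+1$.

\begin{lemma}\label{lem:upgrade}
Give $\cU_{j,v}$ the capacity $B=\pos{\bar vT+\beta}$. On every path, the
number $U$ of upgrades made by a feasible policy $\pi$ satisfies
\[
 |U-f_{j,v,\beta}(N)|\le\OPT_T-\REV_T^\pi+4\bar v.
\]
\end{lemma}

\begin{proof}
Write $f:=f_{j,v,\beta}(N)$. Since $\one^\top N=T$, we have
$\pos{B-w^\top N}=\pos{v^\top N+\beta}$. (Both sides vanish if
$\bar vT+\beta<0$.) Thus $f=\min\{\pos{B-w^\top N},N_j\}$.

Let $S^*:=\min\{B,w^\top N\}$. If $w^\top N\le B$, one can serve every request
and upgrade $\lfloor f\rfloor$ of them. Otherwise $f=0$, and one can give basic
service until a request does not fit. In both cases,
$\OPT_T\ge2S^*+f-4\bar v$.

Let $S\le S^*$ be the sum of the weights $w_i$ of the requests that $\pi$
serves. Then $\REV_T^\pi=2S+U$ and $S+U\le B$, so
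\[
 \OPT_T-\REV_T^\pi+4\bar v\ge2(S^*-S)+f-U.
\]
This proves the claim if $U\le f$. If $U>f$, then $f<N_j$, so
$S^*+f=B\ge S+U$. Hence $S^*-S\ge U-f$, and the claim again follows.
\end{proof}

\subsection{Bounding the forecast errors by the optimal regret}

\begin{proposition}\label{prop:necessity}
For all $j$, $v$, and $\rho>0$, there are a constant $C$ and a finite set
$\mathfrak U$ of upgrade instances with the following property. For every
arrival model, sampled forecast, $T$, $\theta>0$, and $D\ge2$,
\[
 \cE_T(j,v,\rho)\le
 C\log D\,\Bigl(1+\max_{\cU\in\mathfrak U}\Reg_T^*(\cU)\Bigr)
 +2\,\E\bigl[N_j\one\{N_j\notin[\theta,D\theta]\}\bigr].
\]
\end{proposition}

\begin{proof}
Fix $\beta$, and write $f:=f_{j,v,\beta}$. Let
$q:=\lceil\max\{8,16/\rho\}\rceil$, $I:=\lceil q\ln D\rceil$, and
$\beta_i:=\theta(q/(q-1))^i$. Then $\beta_I\ge D\theta$.

\medskip\noindent\emph{Step 1: Magnified windows.}
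Let $\mathcal H$ consist of the window functions
\begin{align*}
 f_i(x)&:=\min\bigl\{\pos{q(v^\top x+\beta)-ix_j},\,x_j\bigr\},
 &&0\le i<q,\\
 g_i(x)&:=\min\bigl\{\pos{q(x_j-\beta_i)},\,x_j\bigr\},
 &&0\le i<I.
\end{align*}
We have $\sum_if_i=qf$. The function $g_i$ is nondecreasing in $x_j$. It is
zero up to $\beta_i$, has slope $q$ on the \emph{cell} $[\beta_i,\beta_{i+1}]$,
and equals $x_j$ from $\beta_{i+1}$ on.

Let $\mathfrak U$ consist of $\cU_{j,q\mathbf e_j}$ and
$\cU_{j,qv-i\mathbf e_j}$ for $0\le i<q$. For each $\phi\in\mathcal H$, take
the instance and capacity given by Lemma~\ref{lem:upgrade}, and choose an
online policy with regret at most
$R^*:=1+\max_{\cU\in\mathfrak U}\Reg_T^*(\cU)$. By fixing its seed, we may take
it to be deterministic. Run all these policies on the same arrivals, and let
$U_t^\phi$ be the number of upgrades before period $t$. By
Lemma~\ref{lem:upgrade},
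\begin{equation}\label{eq:discrepancy}
 V:=\sum_{\phi\in\mathcal H}|U^\phi_{T+1}-\phi(N)|
 \qquad\text{satisfies}\qquad
 \E V\le C'R^*\log D,
\end{equation}
where $C'$ depends only on $v$ and $\rho$.

\medskip\noindent\emph{Step 2: A confidence set.}
Fix $t$, and write $P:=P_{t,j}$. For a demand vector $x\in\mathbb Z_+^m$ with
$\one^\top x=T$, let $n(x):=x_j-P$ and $\ell(x):=\min\{P,n(x)\}$. Let
$\mathcal D_t$ be the set of those $x$ that satisfy $x_j\in[\theta,D\theta]$,
$\ell(x)\ge1$, and
\begin{equation}\label{eq:consistent}
 -\frac{\ell(x)}3\le\phi(x)-U_t^\phi\le n(x)+\frac{\ell(x)}3,
 \qquad\phi\in\mathcal H.
\end{equation}
Since $0\le U^\phi_{T+1}-U_t^\phi\le n(N)$, we have $N\in\mathcal D_t$ whenever
$N_j\in[\theta,D\theta]$ and $\ell(N)>3V$. The last inequality fails for at
most $6V+1$ requests of type $j$. Hence
\begin{equation}\label{eq:coverage}
 \sum_{t=1}^T\Prob(J_t=j,\ N\notin\mathcal D_t)
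 \le6\E V+1+\E\bigl[N_j\one\{N_j\notin[\theta,D\theta]\}\bigr].
\end{equation}
Both $J_t$ and $\mathcal D_t$ are determined by $\cF_t$, and the forecast is
sampled. So \eqref{eq:coverage} also holds with $\widehat N_t$ in place of $N$
on the left. In view of \eqref{eq:discrepancy}, it remains to prove that
\begin{equation}\label{eq:diameter}
 |f(x)-f(x')|\le\rho\,n(x),\qquad x,x'\in\mathcal D_t.
\end{equation}

\medskip\noindent\emph{Step 3: The confidence set is narrow.}
Fix $x,x'\in\mathcal D_t$, and let $\bar n:=\max\{n(x),n(x')\}$. Every
$\phi\in\mathcal H$ has two properties, which are symmetric in $x$ and $x'$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\phi(x)-\phi(x')|\le2\bar n$;
\item the equalities $\phi(x)=x_j$ and $\phi(x')=0$ cannot both hold.
\end{enumerate}
Property (a) is immediate from \eqref{eq:consistent}. In (b), the first
equality would give $U_t^\phi\ge2P/3$ and the second $U_t^\phi\le P/3$, whereas
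$P\ge1$.

By (b) for the functions $g_i$, the interval between $x_j$ and $x_j'$ contains
no whole cell. At least half of it therefore lies in one cell. Applying (a) to
the function of that cell gives $\frac q2|x_j-x_j'|\le2\bar n$. Thus
\begin{equation}\label{eq:own-count}
 |x_j-x_j'|\le4\bar n/q\le\bar n/2,
 \qquad\text{and hence}\qquad
 \bar n\le2n(x).
\end{equation}
Next, at most one index $i$ has $0<f_i(x)<x_j$, and at most one has
$0<f_i(x')<x_j'$. We bound these two terms by (a). For every other index, (b)
shows that $f_i(x)-f_i(x')$ is either $0$ or $x_j-x_j'$. By
\eqref{eq:own-count},
\[
 q|f(x)-f(x')|\le4\bar n+q|x_j-x_j'|\le8\bar n\le16n(x).
\]
Since $q\ge16/\rho$, this proves \eqref{eq:diameter}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:comparison} and
Corollary~\ref{cor:equivalence}}

Take expectations in \eqref{eq:main} and bound $\E\,\Xi$ by
Lemma~\ref{lem:windows}. Apply Proposition~\ref{prop:necessity} to each
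$j\in[m]$ and $v\in\mathcal V$ with $\rho=\rho_0/K_{\max}$, and let
$\mathfrak U$ be the union of the resulting sets. For $\pi_{G_T}$, take
$h_0=1$. For $\pi_1$, minimize over $h_0$. Together with
\eqref{eq:no-crowding}, this proves Theorem~\ref{thm:comparison}.

In Corollary~\ref{cor:equivalence}, (a) trivially implies (b), and (b) implies
(c) by Proposition~\ref{prop:necessity}. Sampled forecasts exist, so (c)
implies (d). Corollary~\ref{cor:sufficiency} shows that (d) implies (a), and it
also gives the last claim. \qed

\section{Concluding remarks}\label{sec:conclusion}

For arrival models with known scale, Assumption~\ref{ass:accuracy} describes
exactly when bounded regret is possible on all instances. In that case, a
sampled forecast and a sublinear number of gradient updates suffice.

Three questions remain open. First, our converse concerns all instances at
once. A particular instance can be easy even when the assumption fails, and we
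do not claim that the policy is optimal for each instance. Second, without
known scale, Theorem~\ref{thm:comparison} loses a factor of order $\log T$, and
we do not know whether a comparably simple policy avoids it. Third, when rare
types arrive in dense bursts, we need either $O(\log T)$ updates in some
periods or an additional $O(\log^2T)$ regret. We have no lower bound for this
trade-off.

\appendix

\section{Proofs for independent arrivals}

\subsection{Proof of Theorem~\ref{thm:independent}}

Fix $j$ and $v$, and recall that $\bar v=1+2\norm v_\infty$. We use two
classical facts about a sum $\Sigma$ of independent variables, each within
$\bar v$ of its mean, with standard deviation $\varsigma>0$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item By the Berry--Esseen theorem, the probability that $\Sigma$ lies in an
interval differs by at most $2\bar v/\varsigma$ from the probability under the
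normal law with the same mean and variance.
\item By Kolmogorov's lower exponential bound \citep[Theorem~5.2.2]{stout},
there are absolute constants $x_0,\epsilon_0>0$ such that
$\Prob(\Sigma-\E\Sigma>x\varsigma)\ge\exp(-x^2)$ whenever
$x_0\le x\le\epsilon_0\varsigma/\bar v$.
\end{itemize}
Also, since $p_{t,j}=\mu_{t-1}-\mu_t\le1$, every nonincreasing
$g:\R_+\to[0,1]$ satisfies
\begin{equation}\label{eq:riemann}
 \sum_{t=1}^Tp_{t,j}\,g(\mu_t)\le\int_0^\infty g(\pos{x-1})\,dx
 \le1+\int_0^\infty g(x)\,dx.
\end{equation}

When we consider period $t$, all probabilities are conditional on $J_t=j$. Let
\[
 S:=\sum_{u\le t}(v_{J_u}-v^\top p_u),
 \qquad
 Z:=\sum_{u>t}(v_{J_u}-v^\top p_u),
 \qquad
 Z':=\sum_{u>t}(v_{J'_u}-v^\top p_u),
\]
where $p_u:=(p_{u,1},\ldots,p_{u,m})$. With $\beta^*:=-\sum_uv^\top p_u$, we
have $v^\top N+\beta^*=S+Z$ and $v^\top\widehat N_t+\beta^*=S+Z'$. The
variables $S$, $(Z,n_t)$, and $(Z',\widehat n_t)$ are independent, and
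$\Var Z=\Var Z'=\sigma_t^2-1$. Moreover, $|\E S|\le\bar v$, and the standard
deviation $\varsigma$ of $S$ satisfies
$\sigma_0^2-\sigma_t^2-\bar v^2\le\varsigma^2\le\sigma_0^2$.

The constants in the next two lemmas depend neither on $T$ nor on the
probabilities.

\begin{lemma}\label{lem:independent-upper}
For every $\rho\in(0,1]$, there are $c,C>0$ with
$\cE_T(j,v,\rho)\le C(1+\Psi_T(j,v,c))$.
\end{lemma}

\begin{proof}
The probability that $S$ lies in a given interval of length $l$ is at most
\begin{equation}\label{eq:anticoncentration}
 \min\{1,\,C(l+\sigma_t)/\sigma_0\}.
\end{equation}
This is trivial if $\sigma_0\le2\bar v\sigma_t$. Otherwise
$\varsigma\ge\sigma_0/\sqrt2$, and it follows from the Berry--Esseen theorem.

Fix $\beta$, and write $f:=f_{j,v,\beta}$. By the Chernoff bound, both $n_t-1$
and $\widehat n_t-1$ are within $\rho\mu_t/8$ of $\mu_t$, except with
probability $4\exp(-\rho^2\mu_t/192)$. By \eqref{eq:riemann} and
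\eqref{eq:scale}, this exception and the event $N_j>2\mu_0$ contribute a
bounded amount to $\cE_T(j,v,\rho)$. Outside them, $n_t\ge\mu_t/2$ and
$|\widehat N_{t,j}-N_j|\le\rho n_t/2$.

Suppose that, in addition, $|f(\widehat N_t)-f(N)|>\rho n_t$. Then the
$1$-Lipschitz function $u\mapsto\min\{\pos{u+\beta-\beta^*},N_j\}$ differs by
more than $\rho n_t/2$ between $S+Z$ and $S+Z'$. Hence $|Z-Z'|>\rho\mu_t/4$,
and
\[
 -\max\{Z,Z'\}<S+\beta-\beta^*<2\mu_0-\min\{Z,Z'\}.
\]
Condition on $(Z,Z')$ and apply \eqref{eq:anticoncentration} with
$l=2\mu_0+|Z-Z'|$. Since $\E(Z-Z')^2\le2\sigma_t^2$, the Cauchy--Schwarz and
Bernstein inequalities bound the probability of these two conditions by
\[
 C\omega_t\,\Prob\bigl(|Z-Z'|>\rho\mu_t/4\bigr)^{1/2}
 \le2C\omega_t\bigl(\exp(-c\mu_t^2/\sigma_t^2)+\exp(-c\mu_t)\bigr).
\]
Multiply by $p_{t,j}$, sum over $t$, and apply \eqref{eq:riemann} to the second
term.
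\end{proof}

\begin{lemma}\label{lem:independent-lower}
For every $c>0$, there are $\rho,C>0$ with
$\Psi_T(j,v,c)\le C(1+\cE_T(j,v,\rho))$.
\end{lemma}

\begin{proof}
Let
\[
 \sigma_*:=\bar v\max\Bigl\{80,\frac{4(x_0+2)}{\epsilon_0}\Bigr\},
 \quad
 \delta:=\min\Bigl\{\frac14,\sqrt{\frac c8},\frac{\epsilon_0}{8\bar v}\Bigr\},
 \quad
 c_1:=\exp\bigl(-2(x_0+2)^2\bigr).
\]
By \eqref{eq:riemann}, the periods with $\sigma_t<\sigma_*$, $\mu_t<1$, or
$\mu_t>\sigma_t^2$ contribute a bounded amount to $\Psi_T(j,v,c)$. Fix any
other period, and consider the independent events
\[
 E_1:=\{-\sigma_t\le S\le\sigma_t+\mu_0/4\},\quad
 E_2:=\{Z\le-\sigma_t,\ n_t\le4\mu_t/c_1\},\quad
 E_3:=\{Z'\ge\sigma_t+\delta\mu_t\}.
\]

We claim that $\Prob(E_1)\ge\omega_t/32$. Note that $|\E S|\le\sigma_t/2$. If
$\varsigma\le\sigma_t/4$, the claim follows from Chebyshev's inequality.
Otherwise, let $l:=\min\{\varsigma,\sigma_t/2+\mu_0/4\}\ge20\bar v$. The
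standard normal density exceeds $0.24$ on $[0,1]$, so
\[
 \Prob(E_1)\ge\Prob(0\le S-\E S\le l)
 \ge\frac{0.24\,l-2\bar v}\varsigma\ge\frac l{8\varsigma}\ge\frac{\omega_t}{32}.
\]

The standard deviation of $Z$ is at least $\sigma_t/2$. For
$0\le y\le\delta\sigma_t^2$, Kolmogorov's bound applies with
$x=x_0+2+2y/\sigma_t$ and gives
$\Prob(\pm Z\ge\sigma_t+y)\ge c_1\exp(-8y^2/\sigma_t^2)$. Hence
$\Prob(E_3)\ge c_1\exp(-c\mu_t^2/\sigma_t^2)$. Since $\E n_t\le2\mu_t$, the
case $y=0$ and Markov's inequality give $\Prob(E_2)\ge c_1/2$.

Let $f:=f_{j,v,\beta^*}$. On $E_1\cap E_2\cap E_3$, we have
$f(N)\le\pos{S-\sigma_t}\le\mu_0/4$ and
$S+Z'\ge\pos{S-\sigma_t}+\delta\mu_t$. If also $\widehat N_{t,j}\ge\mu_0/2$,
then, since $\delta\mu_t\le\mu_0/4$,
\[
 f(\widehat N_t)-f(N)\ge\delta\mu_t>\rho n_t,
 \qquad\rho:=\delta c_1/8.
\]
The forecast is sampled, so \eqref{eq:scale} shows that the unconditional
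probabilities of $\{J_t=j,\ \widehat N_{t,j}<\mu_0/2\}$ sum to at most $4$. The
periods under consideration therefore contribute at most
$64c_1^{-2}(\cE_T(j,v,\rho)+4)$ to $\Psi_T(j,v,c)$.
\end{proof}

By the two lemmas, the sums \eqref{eq:criterion} are all bounded if and only if
the historical forecast satisfies Assumption~\ref{ass:accuracy}. This forecast
is sampled, and Model C has known scale. Corollary~\ref{cor:equivalence}
completes the proof of Theorem~\ref{thm:independent}. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

We always have $\sigma_t^2\le\bar v^2s_t$. For both negative statements, we use
three types with $p_{t,1}=p_{t,2}\ge1/3$, and we take $j=3$ and
$v=\mathbf e_1-\mathbf e_2$. Then $\sigma_t^2\ge2s_t/3$ and $\sigma_0^2\le2T$,
so
\begin{equation}\label{eq:example-lower}
 \Psi_T(3,v,c)\ge\frac13\sum_{t:\,s_t\ge T/2}p_{t,3}
 \exp\Bigl(-\frac{3c\mu_t^2}{2s_t}\Bigr).
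\end{equation}

(i) If $\psi(s)/\sqrt{s\log s}\to\infty$, then $\mu_t\ge\psi(s_t)-1$ makes the
terms of \eqref{eq:criterion} at most $s_t^{-2}$ for all large $s_t$. The sums
are therefore bounded. For the second claim, let $\psi(0):=0$ and
$p_{t,3}:=\psi(s_t)-\psi(s_t-1)$. This lies in $[0,1/3]$, because $\psi$ is
increasing and $\psi(s)/s$ is nonincreasing on the positive integers. The right
side of \eqref{eq:example-lower} is $\Omega(T^{1/2-3ca^2/2})$, which is
unbounded for small $c$.

(ii) For $\alpha<1/2$, the sums \eqref{eq:criterion} are bounded by the proof
of (i) with $\psi(s)=s^{1-\alpha}/3$. For $1/2\le\alpha<1$, we have
$\mu_t^2=O(s_t)$ for type $3$, and the right side of \eqref{eq:example-lower}
is $\Omega(T^{1-\alpha})$.

Let $\alpha\ge1$. For $j\in\{1,2\}$, the sums are bounded because
$\mu_t\ge(s_t-1)/3$. Let $j=3$. If $v_1=v_2$, then
$\sigma_t^2\le1+\bar v^2\mu_t$, and \eqref{eq:riemann} bounds the sum. If
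$v_1\ne v_2$, then $\sigma_0=\Omega(\sqrt T)$. Since $\mu_0=O(\log(2T))$,
\[
 \Psi_T(3,v,c)\le C\sum_{s=1}^T\frac{\sqrt s+\log(2T)}{s\sqrt T}=O(1).
\]

We next verify Assumption~\ref{ass:bursts} with an integer
$h>\max\{7,1/\alpha\}$. If $J_t\in\{1,2\}$, then $n_t\ge s_t/6$ except with
probability $\exp(-\Omega(s_t))$, and in that case $\lambda_t^2<7$. If $J_t=3$
and $s_t$ is large, a union bound shows that the period is $(1,h)$-crowded with
probability at most $((s_t/2)^{-\alpha}\log_2^2s_t)^h$. Both bounds are
summable. Theorem~\ref{thm:independent} and Corollary~\ref{cor:sufficiency} now
give the first two claims.

Finally, \eqref{eq:lz} implies that $\sum_t\Prob(n_t<p_0s_t/2)$ is bounded. By
Markov's inequality, $\Prob(n_t<p_0s_t/2\mid J_t=3)\to1$ as $s_t\to\infty$.
Since $\sum_tp_{t,3}$ is unbounded for $\alpha\le1$, no forecast satisfies
\eqref{eq:lz}. \qed

\end{document}
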